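# The Least Privacy Loss in Solving Network Linear Equations over Public Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ nodes holds one row of a consistent linear equation with a unique solution in $\mathbb R^m$, where $n\ge m\ge2$. A computationally unbounded eavesdropper hears every message, and the nodes share no secret keys. The solver is otherwise arbitrary. We determine how much it must disclose beyond the solution. Suppose the row directions are independent with bounded densities, and the solution is independent of them and uniform on a cube. For fixed $n$ and $m$, the least mutual information lost at mean error $\varepsilon\to0$ is then $\big(\binom m2+o(1)\big)\log\log(1/\varepsilon)$. The constant does not depend on $n$, so redundant equations bring no first-order gain. We also show that an exact solver can leave two given coefficient matrices less than perfectly distinguishable, on a set of solutions of positive measure, if and only if Gaussian elimination in some row order passes through the same subspaces for both.

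## 1 Introduction

In a network linear equation, each node knows one row of $Hy=z$, and the nodes exchange messages until all of them know the solution [2, 3]. The rows are never pooled, but the messages depend on them. Liu, Wu, Manchester and Shi [1] showed that two standard solvers give the whole equation away to an eavesdropper who records the node states. They proposed two remedies. One adds noise and pays for differential privacy with a lasting error. The other masks the states by a Privacy-Preserving-Summation-Consistent (PPSC) mechanism. Its later development [4], like the solver in [5], needs some links to be hidden from the adversary.

These results concern particular algorithms. They leave open how much the best algorithm must lose when no link is hidden. Two features make this question delicate. First, a node can confirm the correct solution without disclosing anything more about its row, so the loss comes from the search alone. Second, for $n>m$ the local equations are bound together by consistency. One could hope to spread the search so thinly over the nodes that no row is disclosed accurately.

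We obtain two results, valid for every $n\ge m\ge 2$ and for all solvers without hidden links or shared keys.

- Under the prior of Section 3, the least leakage at mean error $\varepsilon$ is asymptotic to $\binom m2\log\log(1/\varepsilon)$. Iterative refinement with geometrically decaying noise attains it.
- For exact solvers, we characterize the pairs of coefficient matrices that can be confused. It follows that no exact solver is differentially private, even if adjacent equations must have the same solution.

Section 2 sets up the model and discusses earlier work. Sections 3 and 4 treat approximate and exact solvers, and Section 5 concludes. The theorems are proved in the appendices.

**Notation.** Logarithms are natural. The unit sphere $\mathbb S\subset\mathbb R^m$ carries the uniform probability measure $dh$, and $|A|$ is the measure of a set. We write $I$ for mutual information, $\sigma_{\min}$ for the least singular value, and $\mathrm{Hel}(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. The positive constants $c,C$ may change from line to line. They depend only on $n$, $m$ and the density bound in Section 3. We write $a\asymp b$ for $cb\le a\le Cb$.

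## 2 Privacy Notions for Network Linear Equations

### 2.1 Solvers and Eavesdroppers

A local equation is a pair $e=(h,z)\in\mathscr E=\mathbb S\times\mathbb R$. Node $i$ holds $e_i=(h_i,h_i^\top y)$, where $y\in\mathbb R^m$ is the solution and the matrix $H$ with rows $h_i^\top$ has rank $m$. We put $\mathbf e=(e_1,\dots,e_n)$.

**Definition 1.** A *solver* generates a sequence $T$ of messages in standard Borel spaces. Message $t$ is drawn by a prescribed node $i_t$ from a Markov kernel $\mathsf K_t(\cdot\mid e_{i_t},\text{earlier messages})$. The output $\hat y$ is a measurable function of $T$. The solver is *exact* if $\hat y=y$ almost surely for every $H$ of rank $m$ and every $y$.

The eavesdropper knows the kernels and observes the transcript $T$. Its law $P_{\mathbf e}$ is defined for all $\mathbf e\in\mathscr E^n$, including inconsistent ones.

Private memory and private coins are covered, since a node can resample its coins conditionally on its equation and the past. A communication graph only restricts the kernels. In particular, Definition 1 includes the protocols of [1] in which nodes transmit their states. For those, $T$ is the view of a global dynamics eavesdropper.

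### 2.2 Related Works

Geometrically decaying noise is familiar from private optimization [6]. Exact average consensus is incompatible with differential privacy [7], because the output itself separates adjacent inputs. That argument does not apply here, since we concede the solution to the eavesdropper. Mutual information bounds for nonlinear aggregation are studied in [8].

Kushilevitz [9] characterized the finite two-party functions that are privately computable, and [10] treats statistical privacy. Theorem 2 is a continuous, multiparty counterpart for linear equations. Measuring leakage conditionally on the output is standard in communication complexity [11, 12]. Abelson [13] bounded the number of smooth real messages needed in linear algebra, which is a different resource from leakage.

Our proofs borrow the use of Hellinger distance and factorized likelihoods from [14], and the splitting of messages into weak signals from [15]. They also use the smoothing property of the Radon transform [16], a covering bound for mutual information [17], and merging of opinions [18].

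## 3 Privacy Loss of Approximate Solvers

In this section $y,h_1,\dots,h_n$ are independent, $y$ is uniform on $[0,1]^m$, and each $h_i$ has a bounded density with respect to $dh$.

**Definition 2.** The *leakage* of a solver is $L=I(H;T\mid y)$. We denote by $L^*(\varepsilon)$ its infimum over solvers with $\mathbb E\|\hat y-y\|\le\varepsilon$.

**Theorem 1.** *Let $n\ge m\ge2$. Under the above prior, for all sufficiently small $\varepsilon$,*
$$
\binom m2\log\log\frac1\varepsilon-C\log\log\log\frac1\varepsilon\;\le\;L^*(\varepsilon)\;\le\;\binom m2\log\log\frac1\varepsilon+C .
$$

The following solver gives the upper bound. It runs on any connected graph by relaying messages.

> **Noisy Refinement Solver**
>
> 1. For $r=1,2,\dots$, nodes $1,\dots,m$ publish their rows, rounded down to multiples of $2^{-r}$. They stop when the rounded matrix $\hat H$ has $\sigma_{\min}(\hat H)\ge4m2^{-r}$. Set $x(0)=0$.
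> 2. At time $t=0,1,\dots$, node $i\le m$ publishes $s_i(t)=z_i-h_i^\top x(t)+2^{-t}\xi_i(t)$, where the $\xi_i(t)$ are independent standard Gaussians.
> 3. Every node sets $x(t+1)=x(t)+\hat H^{-1}s(t)$.
> 4. After $t^*=r+\lceil\log_2(C/\varepsilon)\rceil$ rounds, output $x(t^*)$.

The lower bound is the main part. A solver must locate $y$ across about $k=\log(1/\varepsilon)$ scales, so there is a scale at which it leaks only about $1/k$. Suppose that at this scale, in some linear coordinates, every row is still uncertain by an angle $\delta$. We show that crossing the scale then leaks at least about $\delta^2$. Such coordinates exist, with $\delta$ well above $k^{-1/2}$, unless nearly $\binom m2\log k$ has already been lost.

## 4 Privacy Loss of Exact Solvers

No prior is needed in this section. Write $P_{H,y}$ for the law of the transcript on the equation with matrix $H$ and solution $y$.

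**Definition 3.** Matrices $H,H'$ *share an elimination flag* if there are indices $i_1,\dots,i_m$ such that, for each $p\le m$, the spans of $h_{i_1},\dots,h_{i_p}$ and of $h'_{i_1},\dots,h'_{i_p}$ coincide and have dimension $p$.

**Theorem 2.** *Fix $H,H'\in\mathbb R^{n\times m}$ of rank $m$ with unit rows.*

*(i) If they share an elimination flag, some exact solver has $P_{H,y}=P_{H',y}$ for all $y$.*

*(ii) Otherwise, for every exact solver, $P_{H,y}$ and $P_{H',y}$ are mutually singular for almost every $y$.*

**Corollary 1.** *Call two equations adjacent if they have the same solution and differ in one row by less than a fixed positive angle. No exact solver is $\epsilon$-differentially private under this adjacency for any finite $\epsilon$.*

Indeed, privacy would make the transcript laws of adjacent equations equivalent. Tilting the $n$ rows slightly, one after another, would then contradict Theorem 2(ii).

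**Example 1.** Let four nodes hold concurrent lines in the plane, as in [1, Example 2]. An exact solver can confuse two prescribed quadruples of directions, on a set of solutions of positive measure, precisely when some node has the same direction in both. Under the prior of Section 3, the least leakage is $(1+o(1))\log\log(1/\varepsilon)$, just as for two nodes.

## 5 Conclusions

For consistent equations with one row per node, we have found the least leakage to first order under the prior of Section 3, and the pairs of matrices that an exact solver can confuse. Masking steps such as PPSC can escape these limits only through hidden messages or keys shared in advance. Theorem 1 is asymptotic for fixed $n$ and $m$. It does not give the second-order term or useful lower bounds at moderate accuracy.

## Appendices

### A. A Rigidity Lemma

**Slow solvers.** Encode each message as a sequence of bits. Let the sender transmit each bit infinitely often, flipping each copy independently with probability $0.48$. The new transcript is indexed by $\mathbb N^3$ in lexicographic order. It is a data-independent randomization of the old transcript and determines it almost surely. Hence accuracy, leakage and Hellinger distances are unchanged.

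Given the past, the observed value of bit $t$ has a probability $p_t(e)\in[0.48,0.52]$ that depends on the data only through the sender's equation $e$. We fix jointly measurable versions. Such a solver, and its continuation after any fixed past, is called *slow*. Time $0$ precedes all bits and time $\infty$ follows them. For a stopping time $\tau$, the law of the bits up to and including $\tau$ is $P^\tau$.

Sums and products over time are iterated limits. If $P,P'$ have bit probabilities $p_t,p'_t$, then $X_t=\prod_{s\le t}p'_s/p_s$ is a $P$-supermartingale. At any stopping time it is the density of the absolutely continuous part of $P'$, and the singular part is carried by paths on which $X$ has been unbounded. For time set $\mathbb N$ this is [19, §VII.6], and iteration gives it for $\mathbb N^3$.

Along a transcript define
$$
d_{i,t}(e,\tilde e)=\min\Big\{1,\ \sup_{s\le t}\Big|\sum_{r\le s,\ i_r=i}\log\frac{p_r(e)}{p_r(\tilde e)}\Big|\Big\},\qquad D_t(\mathbf e,\tilde{\mathbf e})=\max_i d_{i,t}(e_i,\tilde e_i),
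$$
with value $1$ if one of the sums diverges. These are pseudometrics, nondecreasing in $t$. Each summand has modulus below $0.1$. Thus, $P_{\tilde{\mathbf e}}$-almost surely, $D_t\le0.6$ up to and including the first time it exceeds $1/2$. If an event $\mathcal A$ is determined at a stopping time $\tau$ and $D_\tau<1$ on it, then
$$
P_{\tilde{\mathbf e}}(\mathcal A)\le \exp(n)\,P_{\mathbf e}(\mathcal A).\tag{1}
$$

Let $\mathbf e^{(i)}$ be $\mathbf e$ with $e_i$ replaced by $e_i'$. Then
$$
\mathbb E_{\mathbf e}\,d_{i,\tau}(e_i,e_i')\le C\,\mathrm{Hel}\big(P^\tau_{\mathbf e},P^\tau_{\mathbf e^{(i)}}\big).\tag{2}
$$
To see this, let $X$ be the corresponding likelihood ratio. Let $s$ be the earlier of $\tau$ and the first time that $|\sqrt X-1|>a$. Since $X$ and $\sqrt X$ are supermartingales,
$$
a^2\Pr\Big(\sup_{t\le\tau}|\sqrt{X_t}-1|>a\Big)\le 2-2\mathbb E\sqrt{X_s}\le2-2\mathbb E\sqrt{X_\tau}=\mathrm{Hel}^2 .
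$$
Integrate this tail bound and use $\min\{1,|\log X|\}\le C|\sqrt X-1|$.

**Chains.** Fix a constant $C_0$. A symmetric measure $\gamma$ on $\mathscr E^2$ is an *$N$-chain* if there are probability measures $\alpha_1,\dots,\alpha_{N'}$, with $2\le N'\le N$, such that
$$
\frac1{C_0N'}\sum_{l<N'}\alpha_l\otimes\alpha_{l+1}\ \le\ \gamma\ \le\ \frac{C_0}{N'}\sum_{l,l'}\alpha_l\otimes\alpha_{l'}.\tag{3}
$$
In our applications $C_0$ depends only on $n$ and $m$.

**Lemma 1.** *Consider a slow solver and a law $\mu$ of $\omega=(y,\mathbf e,\mathbf e')$. Suppose that, for each $i$, the symmetrized law of $(e_i,e_i')$ is within $\iota$ of an $N$-chain in total variation norm. Let $\bar P_\mu$ be the transcript law when the $e_i$ are drawn independently from their marginals. Suppose that stopping times $\tau=\tau(\omega)$ satisfy*
$$
\Delta:=\iota+\int\Big[\sum_i\mathrm{Hel}\big(P^\tau_{\mathbf e},P^\tau_{\mathbf e^{(i)}}\big)+\bar P_\mu(\tau<\infty)\Big]d\mu\le\frac cN
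$$
*for a sufficiently small constant $c$. If $\omega\sim\mu$ and $T\sim P_{\mathbf e}$, then every event $\mathcal S$ of $(\omega,T)$ satisfies*
$$
\Pr(\mathcal S)\le\tfrac12+C\,(\mu\otimes\bar P_\mu)(\mathcal S).
$$

*Proof.* Put $\theta=c_1/N$. We choose $c_1$ small, and then $c$ much smaller than $c_1$.

*Step 1.* Let $d\le1$ be a measurable pseudometric with $\int d(e_i,e_i')\,d\mu\le2\theta$. We claim that some $e^*\in\mathscr E$ satisfies
$$
\mu\big(d(e_i,e^*)>0.05,\ d(e_i',e^*)>0.05\big)\le\frac\theta{2n}.\tag{4}
$$
By (3), $\sum_l\int d\;d(\alpha_l\otimes\alpha_{l+1})\le CN'\theta$. Draw $e_l^*\sim\alpha_l$ independently. By the triangle inequality, some outcome has
$$
\sum_{l<N'}d(e_l^*,e_{l+1}^*)+\sum_l\int d(e,e_l^*)\,\alpha_l(de)\le CN'\theta\le0.025 .
$$
Take $e^*=e_1^*$. Then $\sum_l\alpha_l\big(d(\cdot,e^*)>0.05\big)\le CN'\theta$. By the upper bound in (3), the left side of (4) is at most $CN'\theta^2+\iota$, which proves the claim.

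*Step 2.* Draw $\omega,\tilde\omega$ independently from $\mu$, and draw $T\sim P_{\tilde{\mathbf e}}$. Let $\sigma$ be the first time at which $D_t(\mathbf e,\tilde{\mathbf e})>1/2$. Let $\zeta$, a function of $(\tilde\omega,T)$, be the first time at which $\mu\{\omega:\sigma\le t\}>\theta$. Both are $\infty$ if no such bit occurs.

We have $\mu(\sigma<\zeta)\le\theta$. So at time $\zeta$, each marginal gives mass at least $1-\theta$ to equations within $0.6$ of $\tilde e_i$. Averaging (1) over the product of the marginals yields
$$
P^\zeta_{\tilde{\mathbf e}}\le C\bar P_\mu^\zeta.\tag{5}
$$
It therefore suffices to prove $\Pr(\zeta<\infty)\le1/2$.

Put $\chi_t(\omega)=\sum_id_{i,t}(e_i,e_i')$. Then $\chi_{\sigma\wedge\zeta}\le\chi_{\sigma\wedge\tau}+n\mathbf 1\{\tau<\zeta\}$, where $\tau=\tau(\omega)$. By (1), (2) and (5), the expectation of the right side is at most $C\Delta$. Hence, with probability at least $3/4$ over $(\tilde\omega,T)$,
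$$
\int\chi_{\sigma\wedge\zeta}\,d\mu\le\theta/100.\tag{6}
$$

*Step 3.* Suppose that (6) holds and $\zeta<\infty$. Then $\int d_{i,\zeta}(e_i,e_i')\,d\mu\le2\theta$, and Step 1 supplies a center $e_i^*$ for each node. We claim that $d_{i,\zeta}(\tilde e_i,e_i^*)>0.4$ for some $i$.

Assume not, and take any $\omega$ with $\sigma\le\zeta$ and $\chi_\sigma\le0.05$. For some $i$, both $e_i$ and $e_i'$ are farther than $0.45$ from $\tilde e_i$ at time $\sigma$, and hence at time $\zeta$. Both are then farther than $0.05$ from $e_i^*$. Now (4) and (6) give $\mu(\sigma\le\zeta)\le\theta/2+\theta/5$, contrary to the definition of $\zeta$.

By (4) and Markov's inequality, all $\omega$ outside a set of measure $C\theta$ have $d_{i,\zeta}(e_i,e_i^*)\le0.1$ for every $i$, and also $\sigma\ge\zeta$. For these $\omega$, the following hold at $t=\zeta$:

- the closed $D_t$-ball of radius $0.2$ about $\mathbf e$ has $\mu$-measure at least $1-C\theta$;
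- $0.2<D_t(\mathbf e,\tilde{\mathbf e})<1$.

Let $\mathcal A$ be the event that both hold at some time. If $T$ is drawn from $P_{\mathbf e}$ instead, then $\tilde\omega$ is independent of $(\omega,T)$. The balls decrease in time, so $\mathcal A$ then has probability at most $C\theta$. By (1), its probability under $P_{\tilde{\mathbf e}}$ is also at most $C\theta$. Therefore $\Pr(\zeta<\infty)\le1/4+C\theta\le1/2$. ∎

The next lemma produces chains for all nodes at once.

**Lemma 2.** *For $i\le n$, let $a_i,a_i'$ be unit vectors in $\mathbb R^d$, $d\le m$, whose lines meet at an angle $\delta_i\ge\delta>0$. There is a convex body $Z$, lying between the centered balls of radii $1$ and $C$, with the following property.*

*Let $q_i$ be the density of $(a_i^\top x,a_i'^\top x)$ for $x$ uniform on $Z$. Let $\beta,\beta'$ be measures on $\mathscr E$, and let $w,w'$ be real functions on $\mathscr E$. Suppose $\beta(w\in I)\asymp\delta_i$ for all intervals $I\subset a_i^\top Z$ of length $\delta_i$, and likewise for $\beta',w',a_i'$. Then the symmetrization of $q_i(w,w')\,\beta\otimes\beta'$ is a $(C/\delta)$-chain.*

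*Proof.* Let $\Pi_i$ be the set of $x$ such that $|a_i^\top x|\le\delta_i$, $|a_i'^\top x|\le\delta_i$, and the component of $x$ orthogonal to $a_i,a_i'$ has norm at most one. Its diameter is at most $C$. Let $Z$ be the Minkowski sum of the unit ball and all the $\Pi_i$.

The support of $q_i$ is $\Gamma=\Gamma_0+[-\delta_i,\delta_i]^2$, where $\Gamma_0$ is convex with diameter $\asymp1$. Each fiber of $Z$ over $\Gamma$ contains a unit ball of dimension $d-2$. Hence $q_i\asymp1/\delta_i$ on all of $\Gamma$.

Join, by three segments, points of $\Gamma_0$ at which the two coordinates are least and greatest. Divide each segment into the fewest equal pieces of length at most $\delta_i/2$. The squares of side $2\delta_i$ centered at the division points lie in $\Gamma$ and overlap boundedly. Their sides cover both projections of $\Gamma$.

For each square in turn, list three subintervals of length $\delta_i$ from each of its two sides: first the middle one, then the two halves. Alternate between the coordinates. This gives intervals $I_1,\dots,I_{N'}$ with $N'\asymp1/\delta_i$, and the product of two consecutive ones lies in the square of the earlier one. Consequently
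$$
\frac c{\delta_i}\sum_{l\text{ odd},\ |l'-l|=1}\mathbf 1_{I_l\times I_{l'}}\le q_i\le\frac C{\delta_i}\sum_{l\text{ odd},\ l'\text{ even}}\mathbf 1_{I_l\times I_{l'}} .
$$
The normalized restrictions of $\beta$ to $\{w\in I_l\}$ for odd $l$, and of $\beta'$ to $\{w'\in I_l\}$ for even $l$, satisfy (3). ∎

### B. Proof of Theorem 1

#### The upper bound

Only the first $m$ rows are used, so let $H$ denote their matrix. The distance of a row from the span of the others is at most $s$ with probability at most $Cs$. Hence
$$
\Pr(\sigma_{\min}(H)\le s)\le Cs.\tag{7}
$$
The first phase has stopped once $5m2^{-r}\le\sigma_{\min}(H)$. So $\mathbb Er\le C$, and this phase has entropy at most $C$. Condition on it and on $y$.

The matrix $E=(H-\hat H)\hat H^{-1}$ has norm at most $1/4$. The vector $v(t)=\hat H(y-x(t))$ obeys $v(t+1)=-Ev(t)-2^{-t}\xi(t)$. Thus $\mathbb E\|y-x(t)\|^2\le C4^{r-t}$, which gives the required accuracy.

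For two matrices $H,H'$ compatible with the first phase, the relative entropy between the laws of the second phase is
$$
\sum_{t<t^*}\frac{4^t}2\,\mathbb E\|(H-H')(y-x(t))\|^2\le Ct^*4^r\|H-H'\|^2 .
$$
The compatible subset of $\mathbb S^m$ has a net of radius $2^{-r}/\sqrt{t^*}$ with at most $C(2^r\sqrt{t^*})^{m(m-1)}$ points. Comparison with the uniform mixture over this net bounds the information in the second phase by $\binom m2\log t^*+Cr$. Averaging over $r$ proves the upper bound.

#### The lower bound

We need one analytic fact.

**Lemma 3.** *Let $f:\mathscr E\to[0,1]$ be measurable and $F(y)=\int f(h,h^\top y)\,dh$. Divide a cube into $R^m$ equal subcubes. Over the cube, the mean square deviation of $F$ from its subcube averages is at most $CR^{-1/2}$.*

*Proof.* Rescale to $[0,1]^m$ and set $f=0$ for $|z|>\sqrt m$. Split $f$ at frequency $\sqrt R$ in the variable $z$. By Cauchy–Schwarz, the low part contributes a $CR^{3/4}$-Lipschitz function, which oscillates by at most $CR^{-1/4}$ on a subcube. By Plancherel's theorem in polar coordinates, the high part contributes a function of squared $L^2(\mathbb R^m)$ norm at most
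$$
C\int\!\!\int_{|s|>\sqrt R}|s|^{1-m}|\hat f(h,s)|^2\,ds\,dh\le CR^{-1/2}.\qquad\blacksquare
$$

Put $k=\log(1/\varepsilon)$, $\ell=\log k$ and $C_1=m(9m+n+2)$. Suppose that a slow solver has mean error at most $\varepsilon$ and leakage $L\le\binom m2\ell-C_1\log\ell$. We derive a contradiction for small $\varepsilon$. Set
$$
\delta=\frac{\ell^7}{\sqrt k},\quad J=\Big\lfloor\frac k{\ell^7}\Big\rfloor,\quad\rho=e^{-\ell^2},\quad\Lambda=e^{\ell^3},\quad K=e^{\ell^4},\quad\eta=e^{-\ell^5},\quad R=\lceil e^{\ell^6}\rceil .
$$
In the list $k,1/\rho,\Lambda,K,1/\eta,R,1/\varepsilon$, each term eventually exceeds any fixed power of the preceding one. A quantity bounded by $K^C\eta$ is called *negligible*. Partition $\mathbb S$ into at most $C\rho^{1-m}$ cells of positive measure and diameter at most $\rho$.

Let $V$ be a random variable, and let $f(\cdot,V)\ge0$ have integral at most one on $\mathbb S^n$. Nonnegativity of relative entropy and the density bound give
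$$
\mathbb E\log f(H,V)\le I(H;V)+C.\tag{8}
$$
If a set $S(V)$ has measure at most $v$, the choice $f=\frac12+\frac1{2v}\mathbf 1_{S(V)}$ gives
$$
\Pr(H\in S(V))\log(1/v)\le I(H;V)+C.\tag{9}
$$

*Step 1: stages.* We reveal smaller and smaller cubes containing $y$, interleaved with portions of the transcript. A *state* consists of a cube $Q$ and functions $0\le\phi_i\le K^{n+1}$ on $\mathscr E$ such that the conditional density of $(y,H)$ is proportional to
$$
\mathbf 1_Q(y)\prod_i\phi_i(h_i,h_i^\top y).
$$
It is *flat* if there are probability vectors $\pi_i$ on the cells such that, outside a fraction $\eta$ of $Q$,
$$
\Big|\int_A\phi_i(h,h^\top y)\,dh-\pi_i(A)\Big|\le\eta\quad\text{for all nodes }i\text{ and cells }A.\tag{10}
$$
The normalizing constant, relative to uniform probability measures, is then $1$ up to a negligible error. The prior is flat.

A stage starts from a flat state. Let $\lambda_i$ be the law of $(h,h^\top y)$ when $(h,y)$ has density proportional to $\phi_i(h,h^\top y)$ on $\mathbb S\times Q$. Let $\bar P$ be the law of the remaining transcript when the nodes hold independent equations $e_i\sim\lambda_i$, and let $\bar p_t$ be its bit probabilities. Define
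$$
\phi_{i,t}(e)=\phi_i(e)\prod_{s\le t,\ i_s=i}\frac{p_s(e)}{\bar p_s},
$$
but *freeze* this value as soon as it exceeds $K$, possibly at time $0$. On paths where a limit fails to exist, use the lower limit. These are $\bar P$-martingales bounded by $K^{n+1}$.

Call the product of $\bar P$ and the uniform law on $Q\times\mathbb S^n$ the *reference law*. Up to and including the first freezing of a true equation $e_i$, the true law has density proportional to $\prod_i\phi_{i,t}(e_i)$ with respect to it. This density is at most $K^C$.

Put $\Phi_{i,t}(y)=\int\phi_{i,t}(h,h^\top y)\,dh$. The stage has two parts.

(a) Divide $Q$ into $R^m$ subcubes and reveal the one, $Q'$, containing $y$. Let $\bar\Phi_{i,t}$ be the average of $\Phi_{i,t}$ over $Q'$. Reveal the transcript up to the first time $\tau$ at which some $\bar\Phi_{i,t}$ exceeds $\Lambda$, or all of it if $\tau=\infty$. The stage *fails* if a true equation is frozen by then.

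(b) Divide $Q'$ in the same way and reveal the subcube $Q''$ containing $y$. Let $\psi_i$ equal $\phi_{i,\tau}$ on unfrozen equations and zero elsewhere. Let $\kappa_i$ be the average of $\int\psi_i(h,h^\top y)\,dh$ over $Q''$. The stage *fails* unless all $\kappa_i\ge K^{-n}$ and $(Q'',\psi_i/\kappa_i)$ is flat.

Conditionally on success, $(Q'',\psi_i/\kappa_i)$ is the new state. We run $J$ stages, stopping at the first failure. All cubes have side at least $R^{-2J}\ge\varepsilon^{1/4}$. The maximal inequality gives
$$
\frac1{|Q|}\int_Q\bar P(\tau<\infty)\,dy\le\frac{2n}\Lambda.\tag{11}
$$

*Step 2: failure is rare.* Consider part (b). When no true equation is frozen, the density of $y$ and the revealed bits relative to the reference law is at most $2K^{n-1}\int\psi_i\,dh\le2K^n$, for each $i$. So the event $\kappa_i<K^{-n}$ contributes at most $2/K$. Apply Lemma 3 on $Q'$ to each $\psi_i\mathbf 1_A/K$. The subcubes with all $\kappa_i\ge K^{-n}$ on which flatness fails fill at most a fraction $K^C\eta^{-3}R^{-1/2}$ of $Q'$. Thus part (b) fails with probability at most $C/K$ per stage.

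For part (a), let $\mathcal B$ be the event that $\Phi_{i,t}(y)>3\Lambda$ for some $i$ and $t\le\tau$. One bit at most doubles $\bar\Phi_{i,t}$. So $\mathcal B$ requires, for some $i$,
$$
\bar\Phi_{i,0}>\Lambda\qquad\text{or}\qquad\sup_t|\Phi_{i,t}(y)-\bar\Phi_{i,t}|>\Lambda .
$$
Under the reference law the first event is negligible by (10). The second is negligible by Doob's $L^2$ inequality and Lemma 3. By the density bound, the true probability that $\mathcal B$ occurs no later than the first true freezing is negligible too.

In every other failure of part (a), some $h_i$ lies in
$$
S_i=\{h:\ (h,h^\top y)\text{ is frozen by some time }t\text{ with }\Phi_{i,t}(y)\le3\Lambda\}.
$$
This is an increasing union of sets of measure at most $3\Lambda/K$. The sets $S_i$ of all stages can be computed from $(y,T)$ alone, by proceeding as though no true equation were frozen. Since $I(H;y,T)=L$, inequality (9) with $v=3nJ\Lambda/K$ shows that
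$$
\Pr(\text{some stage fails})\le C/\ell^3 .
$$

*Step 3: a stage that leaks little.* Let $\mathcal G_j$ be everything revealed in the first $j$ stages, including whether they failed. The index of the first failure has entropy at most $\log2+C\ell^{-3}\log J\le C$. Hence
$$
I(H;\mathcal G_J\mid y)\le L+C.\tag{12}
$$
By the chain rule there is $j<J$ such that stage $j+1$ reveals at most $C\ell/J\le C\ell^8/k$ about $H$, given $(y,\mathcal G_j)$.

Fix this $j$, and work on the event that the first $j$ stages succeed. From now on $Q,\phi_i,\pi_i,\lambda_i,\bar P,\tau$ refer to stage $j+1$. Draw an independent copy $H'$ of $H$ given $(y,\mathcal G_j)$, and put $e_i'=(h_i',h_i'^\top y)$. The rows are conditionally independent, so $\mathbf e^{(i)}$ has the same conditional law as $\mathbf e$. Compare both stopped transcript laws with their common conditional mixture. Since $\mathrm{Hel}^2$ is at most the relative entropy,
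$$
\mathbb E\sum_i\mathrm{Hel}\big(P^\tau_{\mathbf e},P^\tau_{\mathbf e^{(i)}}\big)\le C\ell^4/\sqrt k.\tag{13}
$$

By flatness, the law of $(y,H,H')$ given $\mathcal G_j$ differs negligibly in total variation from the measure with density
$$
|Q|^{-1}\mathbf 1_Q(y)\prod_i\phi_i(h_i,h_i^\top y)\,\phi_i(h_i',h_i'^\top y).\tag{14}
$$
Let $A_i,A_i'$ be the cells of $h_i,h_i'$, with fixed representatives $a_i,a_i'$. Up to a negligible error, $y$ is uniform on $Q$, both $A_i$ and $A_i'$ have law $\pi_i$, and all these variables are independent.

*Step 4: coordinates in which every row is uncertain.* We show that the following hold together with probability at least $c/\ell$:

- all $\pi_i(A_i)$ and $\pi_i(A_i')$ are at least $\rho^m$;
- some matrix $M$, determined by the state and the cells, has condition number at most $k^m$ and makes the lines of $Ma_i$ and $Ma_i'$ meet at an angle at least $\delta$ for every $i$.

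The first property fails with probability at most $C\rho$. For the second, put $u_i'=\lceil\log^+(\pi_i(A_i')/|A_i'|)\rceil$, with $u_i'=0$ after a failed stage. Apply (8) and (12) to $f=2^{-n}\prod_i\max\{1,\pi_i(A_i)/|A_i|\}$, and use that $H'$ is a copy of $H$. This gives $\mathbb E\sum_iu_i'\le U-1$, where
$$
U=\binom m2\ell-C_1\log\ell+C .
$$
By Markov's inequality, $\sum_iu_i'\le U$ with probability at least $1/U$. By (7), every $m$ of the vectors $a_i$ form a matrix with $\sigma_{\min}\ge\ell^{-2}$, except with probability $C/\ell^2$.

Fix such vectors and nonnegative integers $u_i$ with $\sum_i u_i\le U$. Relabel so that $u_1\ge\dots\ge u_n$. For $p\le m$, let $M$ send $a_p$ to $e^{-u_p/m}$ times the $p$-th coordinate vector. Then $|\det M|\ge e^{-U/m}$, the condition number is at most $k^m$, and $M$ maps the unit ball into the box $|v_p|\le\ell^2e^{-u_p/m}$.

A vector of this box within angle $2\delta$ of the line of $Ma_i$ has length at most $C\ell^2e^{-u_i/m}$. For $i\le m$ this holds because its $i$-th coordinate dominates. For $i>m$ it holds because $u_i\le u_p$ for all $p\le m$. Comparing volumes, the set of $h\in\mathbb S$ with $Mh$ in this double cone has measure at most
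$$
C\delta^{m-1}\ell^{2m}e^{U/m-u_i}\le C\ell^{9m-C_1/m}e^{-u_i}=C\ell^{-n-2}e^{-u_i}.
$$
Since $k^m\rho\ll\delta$, this set contains every cell whose representative gives an angle below $\delta$. So the probability that $u_i'=u_i$ and the angle is below $\delta$ is at most $C\ell^{-n-2}$. There are at most $C\ell^n$ vectors $u$. A union bound and the choice $u=u'$ prove the claim.

*Step 5: localization.* On the event of Step 4, let $\bar a_i,\bar a_i'$ be the normalizations of $Ma_i,Ma_i'$. Take $Z$ and $q_i$ from Lemma 2 for these vectors, and let $B\supset2Z$ be a centered ball of radius $C$. Rescale $M$ so that the diameter of $M^\top B$ is $1/k$ times the side of $Q$.

Draw $x$ uniformly from $Z$ and put $y_0=y-M^\top x$. Except with probability $C/k$, we have $y_0+M^\top B\subset Q$. Let $\mu$ be the law of $(y,\mathbf e,\mathbf e')$ given $\mathcal G_j$, the cells and $y_0$. It is the law of Step 3 conditioned on the cells and on $y\in y_0+M^\top Z$. When the inclusion above holds, this event has probability at least $\rho^C$.

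Apply Markov's inequality to (13) and to the error. The exceptional probabilities total $C/\ell^2$, which is below $c/\ell$. We can therefore fix an outcome with all the preceding properties and with
$$
\int\sum_i\mathrm{Hel}\big(P^\tau_{\mathbf e},P^\tau_{\mathbf e^{(i)}}\big)d\mu\le\frac\delta\ell,\qquad\Pr\nolimits_\mu\big(\|\hat y-y\|\le\sqrt\varepsilon\big)\ge\frac34.\tag{15}
$$

We now check the chain hypothesis for node $i$. In the variable $x$, the equation $(h,z)$ reads $b^\top x=w$, where
$$
b=\frac{Mh}{\|Mh\|},\qquad w=\frac{z-h^\top y_0}{\|Mh\|}.
$$
For $h\in A_i$ we have $\|b-\bar a_i\|\le k^C\rho$. Regard $f=\phi_i\mathbf 1_{A_i}/\pi_i(A_i)$ as a function of $(h,w)$, and put
$$
\beta=f\,dh\,dw,\qquad F(x)=\int f(h,b^\top x)\,dh .
$$
Define $f',\beta',F'$ likewise from $A_i'$. Both $F$ and $F'$ are bounded by $K^C$. By (10), they differ negligibly from $1$ in $L^1(B)$. By (14), the law of $(x,h_i,h_i')$ differs negligibly from
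$$
|Z|^{-1}\mathbf 1_Z(x)\,f(h,b^\top x)\,f'(h',b'^\top x)\,dx\,dh\,dh'.\tag{16}
$$

For each $(h,h')$, define $W$ by $W^\top\bar a_i=b$, $W^\top\bar a_i'=b'$, and $W^\top=\mathrm{Id}$ on the orthogonal complement of $\bar a_i,\bar a_i'$. Then $\|W-\mathrm{Id}\|\le k^C\rho$. Replace $\mathbf 1_Z(x)$ in (16) by $|\det W|\,\mathbf 1_Z(Wx)$.

The two factors are bounded and vanish outside $B$. They differ by at most $k^C\rho$ outside the $k^C\rho$-neighborhood of $\partial Z$. Integrating against $FF'$ shows that the replacement changes (16) by at most $k^C\rho$ in total variation. After it, the image measure on pairs of equations is exactly $q_i(w,w')\,\beta\otimes\beta'$.

Let $I\subset\bar a_i^\top Z$ be an interval of length $\delta_i$. The sections of $B$ by hyperplanes with offset in $I$ have volume $\asymp1$, so
$$
\beta(w\in I)\asymp\int_B\int f(h,b^\top x)\,\mathbf 1\{b^\top x\in I\}\,dh\,dx .
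$$
The last integral lies between the integrals of $F$ over two slabs of $B$ with widths $\delta_i\pm k^C\rho$. Thus $\beta(w\in I)\asymp\delta_i$, and the same holds for $\beta'$. Lemma 2 gives the chain hypothesis with $N=C/\delta$ and $\iota\le k^C\rho$.

*Step 6: the contradiction.* Apart from negligible mass, the marginal of $e_i$ under $\mu$ is at most $\rho^{-C}\lambda_i$. Likewise, the marginal of $y$ is at most $\rho^{-C}$ times the uniform law on $Q$. Hence (11) gives
$$
\int\bar P_\mu(\tau<\infty)\,d\mu\le\rho^{-C}/\Lambda+K^C\eta=o(\delta).
$$
Together with (15), this shows that $\Delta=o(1/N)$, so Lemma 1 applies to the remaining solver.

Under $\mu$, the density of $y$ is at most $K^C/|Q|$. Any ball of radius $\sqrt\varepsilon$ therefore has probability at most $K^C\varepsilon^{1/4}$. Since $\hat y$ and $y$ are independent under $\mu\otimes\bar P_\mu$, Lemma 1 yields
$$
\Pr\nolimits_\mu\big(\|\hat y-y\|\le\sqrt\varepsilon\big)\le\tfrac12+K^C\varepsilon^{1/4}<\tfrac34 .
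$$
This contradicts (15). ∎

### C. Proof of Theorem 2

(i) Let the nodes speak in the order $i_1,\dots,i_m$, followed by the others. Starting from $\mathbb R^m$, each announces the intersection of its hyperplane with the last announced affine subspace. This solver is exact, and its transcripts on $(H,y)$ and $(H',y)$ coincide.

(ii) Suppose that an exact solver has laws that are not mutually singular on a set of $y$ of positive measure.

*Step 1.* Take a maximal sequence $i_1,\dots,i_p$, possibly empty, that satisfies the span condition of Definition 3. Then $p<m$. Let $S\ne\{0\}$ be the orthogonal complement of the common span. By maximality, for each $i$ the projections of $h_i$ and $h_i'$ to $S$ are linearly independent, or one of them is zero.

By Fubini's theorem, singularity fails on a subset of positive measure of some coset of $S$. Draw $y$ from a nondegenerate Gaussian law $\nu$ on this coset, and draw $T\sim P_{H,y}$. For each $i$, the law of $(e_i(y),e_i'(y))$ is equivalent to the product of its marginals.

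*Step 2.* Here we use the original messages, and $T_t$ denotes the first $t$ of them. For a message of node $i$, consider the density of the absolutely continuous part of $\mathsf K_s(\cdot\mid e_i')$ with respect to $\mathsf K_s(\cdot\mid e_i)$. Let $X_{i,t}$ be the product of these densities up to time $t$.

Each $X_{i,t}$ is a nonnegative supermartingale, and $\prod_iX_{i,\infty}$ is the density of the absolutely continuous part of $P_{H',y}$. So with positive probability all the limits are positive. On that event, Lévy's theorem gives
$$
\mathbb E\Big[\sqrt{X_{i,\infty}/X_{i,t}}\ \Big|\ y,T_t\Big]\to1 .
$$
The left side is $1-\frac12\mathrm{Hel}^2$ for the laws of the continuation under $\mathbf e$ and $\mathbf e^{(i)}$.

Fix $\eta>0$. For some $t$, there is thus a set of $(y,T_t)$ of positive probability on which:

- all $X_{i,t}$ are positive;
- all these Hellinger distances are at most $\eta$;
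- the continuation under $\mathbf e$ outputs $y$ almost surely.

*Step 3.* Let $\hat P$ be generated by the kernels $\hat{\mathsf K}_s=\int\mathsf K_s(\cdot\mid e'_{i_s}(y))\,\nu(dy)$. We claim that the law of $(y,T_t)$, restricted to the event that all $X_{i,t}>0$, is absolutely continuous with respect to $\nu\otimes\hat P$.

Fix a past and a value of $e_i$. The singular part of $\mathsf K_s(\cdot\mid e_i)$ relative to $\hat{\mathsf K}_s$ lives on a $\hat{\mathsf K}_s$-null set. That set is $\mathsf K_s(\cdot\mid e_i')$-null for almost every $e_i'$, so the density of Step 2 vanishes on it. By Step 1, this holds for $\nu$-almost every $y$. Induction on $t$ proves the claim.

By Fubini's theorem, there is now one fixed past $T_t$ for which the properties of Step 2 hold on a set $Y$ of solutions of positive measure.

*Step 4.* Apply Lemma 2 in $S$ to the normalized projections of those nodes whose two projections are independent. Translate and shrink the resulting body to a density point of $Y$, so that all but a fraction $\eta$ of it lies in $Y$. Let $\mu$ be the law of $(y,\mathbf e(y),\mathbf e'(y))$ for $y$ uniform on this body.

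For these nodes, Lemma 2 gives a chain, with $\beta,\beta'$ the Lebesgue measures in the rescaled offsets. For every other node, one of $e_i,e_i'$ is constant, which gives a $2$-chain. Hence the chain hypothesis holds with $\iota=0$ and with $N$ depending only on $H$ and $H'$.

Put the continuation in slow form and take $\tau=\infty$. Then $\Delta\le C\eta$, so Lemma 1 applies if $\eta$ was chosen small enough. The event $\hat y=y$ is null under $\mu\otimes\bar P_\mu$, so its true probability is at most $1/2$. By the choice of $Y$, it is at least $1-\eta$. This contradiction completes the proof. ∎
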